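# Polynomial-Time Plug-In Classification of Diffusion Paths with Neural Network Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiclass classification of discretely observed diffusion paths in high dimension, where each class adds its own bounded Lipschitz term to the drift of a stationary Ornstein–Uhlenbeck process. Existing guarantees for neural network plug-in classifiers assume that a nonconvex loss has been nearly minimized. We construct a plug-in classifier that needs no such assumption. Its excess risk is at most a constant times $\varepsilon$ plus the error of the best one-hidden-layer network approximation of the drift terms. The width, the Lipschitz activation and the configuration of the weights are arbitrary. The sample size and running time are polynomial in the dimension, the norm of the network and $1/\varepsilon$. We also prove that, under a standard lattice assumption, no such guarantee is possible when the same number of increments is drawn independently. The link between successive increments of a path is therefore what makes the problem tractable.

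## 1 Introduction

Let $Y$ be a label in $\mathcal Y=\{1,\dots,K\}$ with known probabilities $\mathfrak p_k$. Let $X$ be the $\mathbb R^d$-valued solution of
$$
\mathrm dX_t=b_Y(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad b_k(x)=-x+f_k(x),\qquad t\in[0,1].\tag{1}
$$
Here $X_0$ has law $\gamma=\mathcal N(0,I_d)$, $B$ is a standard Brownian motion, and $X_0,B,Y$ are independent. The functions $f_k:\mathbb R^d\to\mathbb R^d$ are unknown.

The training set contains $N$ independent paths from each class, recorded at the times $t_m=m\Delta$, where $\Delta=1/M$ and $0\le m\le M$. We want to label a new path with a risk close to the Bayes risk, using data and computation that are polynomial in both the dimension and the inverse accuracy.

### 1.1 Literature Review and Motivation

Rates for classifying scalar diffusion paths are given by Denis et al. (2024), Ella-Mintsa (2026) and Meng and Reiß (2026). Zhao, Fan and Liu (2026) treat multidimensional paths by fitting neural networks to the increments. Model (1) follows the form of their first example, which has a Gaussian initial value and a drift equal to $-x$ plus a ridge function, with a different normalization.

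Their Theorem 2.7 assumes a small optimization error, and its constant depends on $d$ in an unquantified way. It thus leaves open whether an efficient classifier can escape the curse of dimensionality.

For independent regression data, the corresponding answer is negative. Wide networks avoid the curse statistically (Barron, 1993; Bach, 2017), but learning even one noisy periodic neuron is as hard as worst-case lattice problems (Bruna et al., 2021; Song, Zadik and Bruna, 2021). The positive results we know of have the following restrictions.

- Polynomial regression costs $d^{O(1/\varepsilon^2)}$.
- Spectral methods treat a fixed number of hidden directions, with an exponent that depends on the link function (Damian, Lee and Bruna, 2025).
- Diakonikolas and Kane (2024) learn wide ReLU networks with positive coefficients, in time exponential in $1/\varepsilon$.
- With queries chosen by the learner, Chen, Klivans and Meka (2021) learn noiseless ReLU networks in polynomial time. The agnostic query algorithm of Diakonikolas et al. (2024) is exponential in $1/\varepsilon$.
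- For diffusions, efficient high-dimensional methods cover linearly parametrized drifts; see Bento, Ibrahimi and Montanari (2010).

Our construction uses several earlier ideas. Measuring the weight of a prefix with two inputs that share a suffix goes back to Goldreich and Levin, and to Kushilevitz and Mansour (1993). Random walks replace queries in Bshouty et al. (2005) and Cornacchia, Mikulincer and Mossel (2026), where the unknown function does not influence the walk. Recursive low-rank compression appears in automata learning (Beimel et al., 2000), tensor trains (Oseledets, 2011) and implicit moment estimation (Liu and Li, 2022; Diakonikolas and Kane, 2024).

The main new difficulty is that the unknown function drives the path. It distorts the correlations that we need by much more than the size of the eigenvalues that we must detect.

### 1.2 Contribution and Organization of this Paper

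1. Theorem 2.2 bounds the excess risk by the drift estimation error, with a constant independent of $d$ and $K$.
2. Theorem 2.3, the main result, is an oracle inequality with respect to networks of arbitrary width, attained in polynomial time.
3. Theorem 2.5 shows that this is impossible with independent increments, assuming that continuous learning with errors is hard.

Section 2 gives the construction and the theorems, Section 3 gives examples, and Section 4 concludes. All proofs are in the appendices.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable, with $\|\cdot\|=\|\cdot\|_2$. Positive constants $\mathfrak C,\mathfrak c$ depend only on the bound $\Lambda$ below and may change between occurrences.

Under $\mathbb P_0$, the process $X$ is the stationary Ornstein–Uhlenbeck (OU) process $\mathrm dX=-X\mathrm dt+\sqrt2\,\mathrm dW$. It is reversible, and its semigroup is denoted by $Q_s$. Under $\mathbb P_f$, its drift is $-x+f(x)$ and $X_0\sim\gamma$. A *grid interval* is an interval whose endpoints are observation times.

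Running times count operations on real numbers and Gaussian draws. Diagonalizing a symmetric matrix has cubic cost.

## 2 Construction and Convergence Analysis of the Plug-In Classifier

**Assumption 2.1.** For a known $\Lambda\ge1$, each $f_k$ is Lipschitz and satisfies $|f_k|\le\Lambda$ and $|\nabla f_k|\le\Lambda$ almost everywhere.

For an integer $r\ge1$ and a real $R\ge1$, let $\mathcal F(r,R)$ be the class of maps $\mathbb R^d\to\mathbb R^d$ of the form
$$
\varphi(x)=c+\int F_\omega(A_\omega x)\,\mu(\mathrm d\omega).
$$
Here $\mu$ is a probability measure, $A_\omega\in\mathbb R^{r\times d}$, and each $x\mapsto F_\omega(A_\omega x)$ is $R$-Lipschitz and vanishes at $0$. Already for $r=1$, this class contains one-hidden-layer networks of every width (Section 3).

### 2.1 Bayes classifier

For an interval $I$, put
$$
Z_I^f=\exp\Big(\frac1{\sqrt2}\int_I f(X_t)\cdot\mathrm dW_t-\frac14\int_I|f(X_t)|^2\mathrm dt\Big).
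$$
Girsanov's theorem gives $\mathrm d\mathbb P_f/\mathrm d\mathbb P_0=Z^f_{[0,1]}$. Hence $\mathcal R(g)=\mathbb P(g(X)\ne Y)$ is minimized, over all classifiers of the continuous path, by $g^*\in\arg\max_k\mathfrak p_kZ^{f_k}_{[0,1]}$. This is the rule of Zhao, Fan and Liu (2026, Proposition 2.4).

### 2.2 Construction of the plug-in classifier

**Step 1: Time discretization and plug-in classification.** For a bounded function $\widehat f$ and a grid interval $I$, define
$$
\log\widehat Z^{\widehat f}_I=\sum_{[t_m,t_{m+1}]\subset I}\Big(\frac12\widehat f(X_{t_m})\cdot(X_{t_{m+1}}-e^{-\Delta}X_{t_m})-\frac{1-e^{-2\Delta}}8|\widehat f(X_{t_m})|^2\Big).
$$
This is exactly the Girsanov density for the additional drift $v_t=e^{t-t_{m+1}}\widehat f(X_{t_m})$, $t\in[t_m,t_{m+1})$. Given estimators $\widehat f_k$, we set
$$
\widehat g\in\arg\max_k\ \mathfrak p_k\widehat Z^{\widehat f_k}_{[0,1]}.
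$$

**Step 2: Drift estimation.** Fix a class, write $f=f_k$, and let $\varepsilon$ be the target accuracy. Let $\tau_0>0$ be a sufficiently small constant depending only on $\Lambda$. Every expectation below is estimated on fresh paths or by simulation, as specified in Lemma A.2. *Clipping* means projecting values onto the ball of radius $\Lambda$.

*Initialization.* Estimate the Hermite expansion of $f$ up to degree $\lceil2\Lambda^2/\tau_0\rceil$, with total squared coefficient error at most $\tau_0/2$, and clip it.

*Refinement.* For $\tau=\tau_0,\tau_0/2,\tau_0/4,\dots$, as long as $\tau>\varepsilon^2/2$, update the current estimator $\widehat f$ by (i) and (ii) below. Let $n$ be the power of two in $[\tau^{-6},2\tau^{-6})$, let $C_r$ be as in Lemma A.3, and set
$$
\delta=\Delta\Big\lfloor\frac{\log2}{2n\Delta}\Big\rfloor,\quad s_j=j\delta,\quad h=s_n,\quad m_*=\Big\lceil\Big(\frac{C_rR}{\tau^4}\Big)^{2r+2}\Big\rceil,\quad\eta=\frac{\tau^8}{m_*},\quad D=\lceil\eta^{-2}\rceil .
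$$
For a path $x$, define
$$
z_j(x)=\frac{x_{s_{j-1}}-e^{-\delta}x_{s_j}}{\sqrt{1-e^{-2\delta}}},\qquad y_j(z)=\sqrt{1-e^{-2\delta}}\sum_{i\le j}e^{-s_{i-1}}z_i,
$$
so that
$$
x_0=e^{-s_j}x_{s_j}+y_j(z).\tag{2}
$$
If $x$ is a stationary OU path, then $z_1,\dots,z_j$ are independent with law $\gamma$, and they are independent of $(x_s)_{s\ge s_j}$. Functions of $z$ carry the corresponding $L^2$ inner product. Finally, write
$$
u=f-\widehat f,\qquad w_I=Z^f_I/\widehat Z^{\widehat f}_I .
$$

(i) *Feature selection.* Let $V_0$ be the constants. For $j=1,\dots,n$, put
$$
\overline V_j=V_{j-1}\otimes\operatorname{span}(1,z_j^1,\dots,z_j^d).
$$
For $\phi,\psi\in\overline V_j$, define
$$
\Gamma_j(\phi,\psi)=\mathbb E_0\Big[\Big(u(X_0)\cdot u(X_{2s_j})\,w_{[0,2s_j]}+\widehat f(X_0)\cdot\widehat f(X_{2s_j})\Big)\phi(z^-)\psi(z^+)\Big],\tag{3}
$$
where $z^-$ and $z^+$ are computed from the paths $(X_s)_{s\le s_j}$ and $(X_{2s_j-s})_{s\le s_j}$. Estimate the symmetric part of $\Gamma_j$ within $\eta$ in operator norm. Let $V_j$ be the span of the eigenvectors of the $D$ largest eigenvalues of this estimate, or all of $\overline V_j$ if $\dim\overline V_j\le D$.

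(ii) *Regression.* Let $z,z'$ be independent standard Gaussian sequences of length $n$. Let $y''\sim\mathcal N(0,(2e^{-2h}-1)I_d)$ be independent of them. Then
$$
\xi=y_n(z)+y_n(z')+y''\sim\gamma .
$$
By Gaussian conditioning, $(z,z')=T\xi+\zeta$, with an explicit matrix $T$ and a Gaussian vector $\zeta$ independent of $\xi$. For $\phi,\psi$ in the orthonormal basis of $V_n$, estimate
$$
c_{\phi\psi}=\mathbb E[f(\xi)\phi(z)\psi(z')]
$$
with total squared error at most $\tau^2$. Put $\widehat\Psi(z,z')=\sum\widehat c_{\phi\psi}\phi(z)\psi(z')$. Draw $J=\lceil\tau^{-4}/\varepsilon\rceil$ copies $\zeta_i$ of $\zeta$ and keep them fixed. The new estimator is the clipping of
$$
x\mapsto\frac1J\sum_{i\le J}\widehat\Psi(Tx+\zeta_i).
$$

*Selection.* For each estimator produced, including the initial one, estimate $\|\widehat f\|_\gamma^2-2\langle f,\widehat f\rangle_\gamma$ within $\varepsilon^2/4$. Return the minimizer.

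The features have high degree, but they are never expanded into monomials. The vector $\Phi_j$ of basis functions of $V_j$ satisfies
$$
\Phi_j=O_j\big(\Phi_{j-1}\otimes(1,z_j)\big)\tag{4}
$$
for a matrix $O_j$ with at most $D$ rows. Thus $\Phi_n$ is a recurrent network that can be evaluated in $O(nD^2d)$ operations.

### 2.3 Main Theorems

**Theorem 2.2.** *Under Assumption 2.1, for any measurable functions $\widehat f_k$ with $|\widehat f_k|\le\Lambda$,*
$$
\mathcal R(\widehat g)-\mathcal R(g^*)\le\mathfrak C\Big(\sqrt\Delta+\sum_k\mathfrak p_k\|\widehat f_k-f_k\|_\gamma\Big).
$$

**Theorem 2.3.** *Let Assumption 2.1 hold. There are constants $\kappa=\kappa(r)$ and $C=C(\Lambda,r)$ with the following property. Let $d\ge1$, $R\ge1$ and $\varepsilon\in(0,1)$, and suppose that*
$$
\min(N,M)\ge N_0:=C\,d^{C}(R/\varepsilon)^{\kappa}.
$$
*Then, for each $k$, with probability at least $1-\varepsilon$,*
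$$
\|\widehat f_k-f_k\|_\gamma^2\le20\inf_{\varphi\in\mathcal F(r,R)}\|\varphi-f_k\|_\gamma^2+\varepsilon^2 .\tag{5}
$$
*Moreover,*
$$
\mathbb E\,\mathcal R(\widehat g)-\mathcal R(g^*)\le\mathfrak C\Big(\max_k\inf_{\varphi\in\mathcal F(r,R)}\|\varphi-f_k\|_\gamma+\varepsilon\Big).\tag{6}
$$
*Training $\widehat g$ and applying it to a path take at most $KN_0M$ operations.*

Zhao, Fan and Liu (2026, Appendix D.3) explain the data efficiency of their method by counting the increments as about $NM$ data points. To see whether this also explains Theorem 2.3, consider training on *independent increments*. For each class and each $m<M$, we now receive $N$ copies of $(X_{t_m},X_{t_{m+1}})$, and every pair comes from a separate path. The test observation is still a whole discretized path.

**Assumption 2.4** (continuous learning with errors). Let $\mathbf s$ be uniform on the unit sphere of $\mathbb R^n$, and let $\omega=\sqrt{8\pi n}$. No randomized polynomial-time algorithm distinguishes, with probability tending to one, between the following two sources of independent samples $(y,\vartheta)$, where $y\sim\mathcal N(0,I_n)$:

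- $\vartheta=\omega\,\mathbf s\cdot y+\mathcal N(0,1)\pmod{2\pi}$;
- $\vartheta$ is uniform on $[0,2\pi)$ and independent of $y$.

Up to rescaling, this is the problem of Bruna et al. (2021) with frequency $2\sqrt n$ and noise width $(2\pi)^{-1/2}$. They show that an efficient distinguisher yields polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, within polynomial approximation factors.

**Theorem 2.5.** *Let Assumption 2.4 hold. Take $K=2$, equal priors, any $\nu\in(0,1]$, and $N=M=d^q$ for any fixed integer $q\ge1$. No polynomial-time classifier trained on independent increments has, for all large $d$, expected excess risk at most $d^{-\nu}$ uniformly over $f_1,f_2\in\mathcal F(1,1)$ satisfying Assumption 2.1 with $\Lambda=1$.*

With whole training paths, Theorem 2.3 attains this accuracy once $q$ is large enough. The least squares loss on increments has the same expectation in the two experiments.

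## 3 Examples

**Example 1: One-hidden-layer networks and Barron's class.** Every network
$$
c+\sum_ia_i\,\sigma_i(w_i\cdot x+c_i),\qquad a_i,w_i\in\mathbb R^d,\qquad\sum_i|a_i||w_i|\le R,
$$
with $1$-Lipschitz activations $\sigma_i$ belongs to $\mathcal F(1,R)$. To see this, take $\mu(i)$ proportional to $|a_i||w_i|$. No sign, separation or rank condition is needed.

Likewise, $\mathcal F(1,R)$ contains Barron's class of functions $c+\operatorname{Re}\int(e^{\mathrm i\omega\cdot x}-1)\,\varpi(\mathrm d\omega)$, where $\varpi$ is a $\mathbb C^d$-valued measure with $\int|\omega|\,\mathrm d|\varpi|\le R$. If the $f_k$ are of either type, the approximation term in (6) vanishes.

**Example 2: Compositional drifts.** Suppose that each coordinate of $f_k$ has the compositional form used by Zhao, Fan and Liu (2026), with arities $t_0,\dots,t_q$. It then depends on at most $r=t_0\cdots t_q$ variables. Under Assumption 2.1 we get $f_k\in\mathcal F(r,\Lambda d)$. This remains true when the variables are replaced by unknown linear forms of $x$, which may differ between coordinates.

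## 4 Conclusion

In model (1), the approximation power of wide networks can be used at polynomial statistical and computational cost. Under Assumption 2.4, this depends on observing successive increments of the same path.

**Limitation.** The proof uses the stationary Gaussian background, the known diffusion coefficient and the fixed bound $\Lambda$. The exponents are large, and the exponent of $d$ depends on $\Lambda$ through the initialization. We claim neither minimax optimality nor practical efficiency. The estimator is built from the recurrent network (4) and need not belong to $\mathcal F(r,R)$. In particular, we do not prove that gradient descent succeeds on the least squares loss.

## Appendix A. Detailed proofs

Let $f^{(l)}$ be the Hermite component of $f$ of degree $l$. Since $\sum_ll\|f^{(l)}\|_\gamma^2=\|\nabla f\|_\gamma^2\le\Lambda^2$, we have
$$
\sum_{l>k}\|f^{(l)}\|_\gamma^2\le\Lambda^2/k,\qquad\mathbb E_0|f(X_t)-f(X_s)|^2\le2\Lambda^2|t-s|.\tag{7}
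$$
Throughout, $|\widehat f|\le\Lambda$. Every fixed positive or negative moment of $Z_I^f$, $\widehat Z_I^{\widehat f}$ and $w_I$ under $\mathbb P_0$ is therefore at most $\mathfrak C$.

### A.1 Likelihood ratios and estimation of expectations

**Lemma A.1.** *For $p\in\{2,4,8\}$ and every grid interval $I$,*
$$
\mathbb E_0|w_I-1|^p\le\mathfrak C|I|^{p/2}\big(\|u\|_\gamma^2+\Delta\big).
$$

*Proof.* By stationarity, assume that $I$ starts at $0$. Put $u_t=f(X_t)-v_t$, with $v_t$ as in Step 1. This process is bounded by $2\Lambda$, so (7) gives $\mathbb E_0|u_t|^p\le\mathfrak C(\|u\|_\gamma^2+\Delta)$.

The ratio $w_t$ of the two Girsanov densities up to time $t$ solves
$$
\mathrm dw_t=w_t\Big(\frac1{\sqrt2}u_t\cdot\mathrm dW_t-\frac12u_t\cdot v_t\,\mathrm dt\Big).
$$
Since $|w_tu_t|\le|u_t|+2\Lambda|w_t-1|$, the Burkholder–Davis–Gundy (BDG) and Jensen inequalities give, for $t\le|I|$,
$$
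\mathbb E_0|w_t-1|^p\le\mathfrak C|I|^{p/2-1}\int_0^t\big(\|u\|_\gamma^2+\Delta+\mathbb E_0|w_s-1|^p\big)\mathrm ds .
$$
Gronwall's lemma completes the proof. ∎

*Proof of Theorem 2.2.* Write $Z_k$ and $\widehat Z_k$ for the two densities of class $k$ on $[0,1]$. Because $\widehat g$ maximizes $\mathfrak p_k\widehat Z_k$,
$$
\mathcal R(\widehat g)-\mathcal R(g^*)=\mathbb E_0[\mathfrak p_{g^*}Z_{g^*}-\mathfrak p_{\widehat g}Z_{\widehat g}]\le\sum_k\mathfrak p_k\mathbb E_0|Z_k-\widehat Z_k| .
$$
Each expectation is at most $\|\widehat Z_k\|\,\|Z_k/\widehat Z_k-1\|$, and Lemma A.1 applies. ∎

**Lemma A.2.** *Let $\chi,\alpha\in(0,1)$. There is an absolute constant $c_0$ such that, if $M\ge N_1:=\mathfrak C(d/(\chi\alpha))^{c_0}$, each of the following can be estimated within $\chi$, with probability at least $1-\alpha$, by averaging over at most $N_1$ paths and simulations:*

*(a) $\mathbb E[f(X_0)\Phi(X_0,\zeta)]$, where $\mathbb E\Phi^2\le1$ and $\zeta$ is an independent Gaussian vector;*

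*(b) $\Gamma_j(\phi,\psi)$, where $\|\phi\|=\|\psi\|=1$.*

*Proof.* **Noisy values of $f$.** Let $a\le1/10$ be a multiple of $\Delta$, and define
$$
\ell^+_t=\frac{X_{t+a}-e^{-a}X_t}a,\qquad\ell^-=\frac{e^{-a}X_a-X_0}a .
$$
Let $(\bar X,\ell)$ be either $(X_0,\ell_0^+)$ or $(X_a,\ell^-)$. Under $\mathbb P_0$, the vector $\ell$ is independent of $\bar X$ and has law $\mathcal N(0,(1-e^{-2a})a^{-2}I_d)$.

Itô's isometry and (7) give
$$
\big\|Z^f_{[0,a]}-1-f(X_0)\cdot W_a/\sqrt2\big\|\le\mathfrak Ca .
$$
Also $\|(f(X_a)-f(X_0))\cdot W_a\|\le\mathfrak Cda$ and $\|\sqrt2W_a-a\ell\|\le\mathfrak Ca\sqrt d$. Hence
$$
Z^f_{[0,a]}=1+\frac a2f(\bar X)\cdot\ell+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le\mathfrak Cda .
$$
Multiply by $\ell$ and condition on $\bar X$. The conditional Cauchy–Schwarz inequality gives
$$
\big\|\mathbb E_0[Z^f_{[0,a]}\ell\mid\bar X]-f(\bar X)\big\|\le\mathfrak Cd\sqrt a.\tag{8}
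$$

**Part (a).** Average $\ell_0^+\Phi(X_0,\zeta)$. By (8), the bias is at most $\mathfrak Cd\sqrt a$. The second moment is at most $\mathfrak Cd/a$, because $\mathbb E_f[|\ell_0^+|^2\mid X_0]\le\mathfrak Cd/a$.

**Part (b).** Under $\mathbb P_0$, the sequences $z^-$ and $z^+$ are independent, so $\Phi=\phi(z^-)\psi(z^+)$ has $\|\Phi\|=1$. The term of (3) that contains only $\widehat f$ is estimated by simulating $\mathbb P_0$. Its second moment is at most $\Lambda^4$.

For the other term, put $t=a+2s_j$ and compute $\Phi$ from the path on $[a,t]$. Note that $t+a\le1$. Let $[\Phi]_L$ be the truncation of $\Phi$ to $[-L,L]$, and average the observable statistic
$$
\big(\ell^--\widehat f(X_a)\big)\cdot\big(\ell_t^+-\widehat f(X_t)\big)\,\frac{[\Phi]_L}{\widehat Z^{\widehat f}_{[a,t]}} .
$$
By Hölder's inequality, its second moment under $\mathbb P_f$ is at most $\mathfrak CL^2d^2/a^2$. By the Markov property under $\mathbb P_0$, its mean is
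$$
\mathbb E_0\big[u^-(X_a)\cdot u^+(X_t)\,w_{[a,t]}[\Phi]_L\big],
$$
where $u^\pm(\bar X)=\mathbb E_0[Z^f_{[0,a]}(\ell-\widehat f(\bar X))\mid\bar X]$ for the two choices of $(\bar X,\ell)$.

By (8) and $\|Z^f_{[0,a]}-1\|\le\mathfrak C\sqrt a$, we have $\|u^\pm-u\|_\gamma\le\mathfrak Cd\sqrt a$. Moreover $|u^+|\le2\Lambda$, since
$$
\mathbb E_f[\ell_0^+\mid X_0]=a^{-1}\int_0^ae^{s-a}\,\mathbb E_f[f(X_s)\mid X_0]\,\mathrm ds .
$$
Replacing first $u^-$ and then $u^+$ by $u$ thus changes the mean by at most $\mathfrak CLd\sqrt a$. Removing the truncation then costs at most
$$
\mathfrak C\|w_{[a,t]}\|_4\,\|\Phi\mathbf 1_{|\Phi|>L}\|_{4/3}\le\mathfrak CL^{-1/2}.
$$
By stationarity, what remains is the required term of (3).

Take $L=\mathfrak C\chi^{-2}$ and $a$ of order $\mathfrak c\chi^6/d^2$. Chebyshev's inequality proves both parts. ∎

### A.2 Networks have low separation rank

**Lemma A.3.** *Let $\varphi\in\mathcal F(r,R)$, $\rho\in[0,1]$ and $\theta\in(0,1)$, and let $\xi,\xi'$ be independent with law $\gamma$. There are at most $(C_rR/\theta)^{2r+2}$ pairs of square integrable functions $\alpha_i:\mathbb R^d\to\mathbb R^d$ and $\beta_i:\mathbb R^d\to\mathbb R$ such that*
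$$
\Big\|\varphi\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)-\sum_i\alpha_i(\xi)\beta_i(\xi')\Big\|\le\theta .
$$

*Proof.* Each integrand in the definition of $\varphi$ has squared $L^2(\gamma)$ norm at most $rR^2$. Sample $\lceil4rR^2/\theta^2\rceil$ integrands from $\mu$ (Maurey's argument). Some realization of their average, with $c$ added, is within $\theta/2$ of $\varphi$.

Each sampled term depends on $\xi'$ through at most $r$ independent standard normal coordinates. Let $b=\theta/(6\sqrt rR)$. Truncate each coordinate to $[-1/b,1/b]$ and round it towards zero on the mesh $b\mathbb Z$. The result takes at most $3b^{-2}$ values and has $L^2$ error at most $3b$.

This changes each term, and hence the average, by at most $3b\sqrt rR=\theta/2$. Take as the $\beta_i$ the constant $1$ and, for each term, the indicators of its at most $(3b^{-2})^r$ cells. ∎

### A.3 Control of the feedback

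Fix a refinement round, and suppose that
$$
\|u\|_\gamma^2\le\tau\le\tau_0,\qquad n\Delta\le\tau^2.\tag{9}
$$
Put $\lambda=\log(1/\tau)$, which is large because $\tau_0$ is small. The arguments below hold for each realization of the spaces $V_j$, so we treat these spaces as fixed.

Let $x$ be a stationary OU path on $[0,h]$, and let $\mathcal G_j=\sigma(x_s:s\ge s_j)$. Inside norms, we identify a function such as $f$ with the random variable $f(x_0)$.

Let $V$ be a space of functions of $z_1,\dots,z_j$ with orthonormal basis $(\phi_i)$. The orthogonal projector onto $V\otimes L^2(\mathcal G_j;\mathbb R^d)$ is
$$
\Pi_{j,V}F=\sum_i\phi_i\,\mathbb E[\phi_iF\mid\mathcal G_j].\tag{10}
$$
It commutes with multiplication by $\mathcal G_j$-measurable scalars. Put $\Pi_j=\Pi_{j,V_j}$ and $\overline\Pi_j=\Pi_{j,\overline V_j}$. Since $z_j$ is $\mathcal G_{j-1}$-measurable,
$$
\mathrm{Id}=\Pi_0\ge\overline\Pi_1\ge\Pi_1\ge\dots\ge\overline\Pi_n\ge\Pi_n .\tag{11}
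$$
In particular, the projectors $P_j=\overline\Pi_j-\Pi_j$ onto the discarded features are mutually orthogonal.

For a grid interval $I$, let $w_I^-$ be the weight $w_I$ evaluated along $x$. Let $w^+_I$ be the same weight evaluated along $x$ run backwards over $I$. Both depend only on $(x_s)_{s\in I}$ and are multiplicative over adjacent intervals. By reversibility, both satisfy Lemma A.1. Define the feedback errors
$$
U_j^\pm=u(x_0)\big(w^\pm_{[0,s_j]}-1\big).
$$

The next lemma is the central estimate. Although there are about $\tau^{-6}$ steps, the total effect of the feedback is $o(\tau)$.

**Lemma A.4.** *Under (9), for either sign,*
$$
\sum_{j=1}^n\|P_jU_j^\pm\|^2\le\mathfrak C\tau\lambda^{-1/3}.
$$

*Proof.* We omit the sign. Let $S$ be the power of two in $[\lambda^4,2\lambda^4)$. It divides $n$, so the times $\sigma_i=ih/S$ are among the $s_j$. For a grid interval $I=[s,t]$, put
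$$
\Xi_I=u(x_0)\big(w_{[0,t]}-w_{[0,s]}\big)=u(x_0)\,w_{[0,s]}(w_I-1).
$$
This quantity is additive in $I$.

**Step 1. Bounds on $\Xi_I$.** Let $F_s=\mathbb E[\,|u(x_0)|^2w_{[0,s]}^2\mid x_s]$. The Markov property, the Cauchy–Schwarz inequality and Lemma A.1 give
$$
\|\Xi_I\|^2=\mathbb E[F_s(w_I-1)^2]\le\mathfrak C|I|\sqrt\tau\,\|F_s\| .\tag{12}
$$
Using $w^2\le2+2(w-1)^2$, the bound $|u|\le2\Lambda$ and Lemma A.1 with $p=4$, we get $\|F_s\|\le\mathfrak C\sqrt\tau$ for every $s$.

For $s\ge\lambda^{-1/2}$ there is a better bound. Split according to whether $w_{[0,s]}\le\lambda$. Since $w^4\mathbf 1_{w>\lambda}\le2^8\lambda^{-4}(w-1)^8$, Lemma A.1 with $p=8$ yields
$$
\|F_s\|\le\lambda^2\big\|Q_s|u|^2\big\|_\gamma+\mathfrak C\lambda^{-2}\sqrt\tau .
$$
Nelson's (1973) hypercontractivity theorem states that $Q_s$ is a contraction from $L^{1+e^{-2s}}(\gamma)$ to $L^2(\gamma)$. As $u$ is bounded,
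$$
\big\|Q_s|u|^2\big\|_\gamma\le\mathfrak C\tau^{1/(1+e^{-2s})}=\mathfrak C\sqrt\tau\,e^{-(\lambda/2)\tanh s}.
$$
Therefore $\|F_s\|\le\mathfrak C\lambda^{-2}\sqrt\tau$ when $s\ge\lambda^{-1/2}$.

Let $s_*\le2\lambda^{-1/2}$ be the first $\sigma_i$ that is at least $\lambda^{-1/2}$. Splitting $I$ at $s_*$ if necessary, we deduce from (12) that
$$
\|\Xi_I\|^2\le\mathfrak C\tau\big(|I\cap[0,s_*]|+\lambda^{-2}|I|\big).
$$
Thus, for every partition of $[0,h]$ into grid intervals,
$$
\sum_I\|\Xi_I\|^2\le\mathfrak C\tau\lambda^{-1/2}.\tag{13}
$$

**Step 2. Reduction to $S$ times.** If $\sigma_{i-1}<s_j\le\sigma_i$, put $\bar w_j=w_{[s_j,\sigma_i]}$. This variable is $\mathcal G_j$-measurable, and $\Xi_{[0,\sigma_i]}=\bar w_jU_j+(\bar w_j-1)u$. By (10),
$$
P_j\Xi_{[0,\sigma_i]}=\bar w_jP_jU_j+(\bar w_j-1)P_ju .
$$
On the event $\Omega_j=\{|\bar w_j-1|\le1/\lambda\}\in\mathcal G_j$, it follows that
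$$
|P_jU_j|^2\le8|P_j\Xi_{[0,\sigma_i]}|^2+8\lambda^{-2}|P_ju|^2 .
$$

In law, $\log\bar w_j$ is a stochastic integral with quadratic variation at most $\mathfrak C/S$, plus a term bounded by $\mathfrak C/S$. Hence $\mathbb P(\Omega_j^c)\le2e^{-\mathfrak c\lambda^2}$, and
$$
\|\mathbf 1_{\Omega_j^c}P_jU_j\|^2=\|P_j(\mathbf 1_{\Omega_j^c}U_j)\|^2\le\|U_j\|_4^2\,\mathbb P(\Omega_j^c)^{1/2}\le\mathfrak Ce^{-\mathfrak c\lambda^2}.
$$
Let $P^{(i)}$ be the sum of the $P_j$ with $\sigma_{i-1}<s_j\le\sigma_i$. Summing over $j$ gives
$$
\sum_j\|P_jU_j\|^2\le8\sum_{i\le S}\|P^{(i)}\Xi_{[0,\sigma_i]}\|^2+8\lambda^{-2}\tau+\mathfrak Cne^{-\mathfrak c\lambda^2}.\tag{14}
$$

**Step 3. Dyadic decomposition.** We use the argument of Rademacher and Menshov. Consider the dyadic subintervals of $[0,h]$ of length at least $h/S$. They form $1+\log_2S$ partitions, and each $[0,\sigma_i]$ is a union of at most $1+\log_2S$ of them with disjoint interiors. The $P^{(i)}$ are mutually orthogonal, so (13) gives
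$$
\sum_i\|P^{(i)}\Xi_{[0,\sigma_i]}\|^2\le(1+\log_2S)\sum_{I\text{ dyadic}}\sum_i\|P^{(i)}\Xi_I\|^2\le\mathfrak C(\log\lambda)^2\,\tau\lambda^{-1/2}.
$$
Insert this in (14) and use $n\le2e^{6\lambda}$. ∎

### A.4 One refinement round

**Proposition A.5.** *Assume (9), and suppose that all estimates in the round have their prescribed accuracy. Except with probability at most $\varepsilon\tau$ over the draws $\zeta_i$, the new estimator satisfies*
$$
\|\widehat f_{\rm new}-f\|_\gamma^2\le5\inf_{\varphi\in\mathcal F(r,R)}\|f-\varphi\|_\gamma^2+\tau/4 .
$$

*Proof.* Fix $\varphi\in\mathcal F(r,R)$.

**Step 1. A trace identity.** Under $\mathbb P_0$, the two half-paths in (3) are stationary OU paths, and they are conditionally independent given their common endpoint $X_{s_j}$. The first term of (3) therefore equals
$$
\mathbb E\Big[\mathbb E[\phi\,(u+U_j^-)\mid\mathcal G_j]\cdot\mathbb E[\psi\,(u+U_j^+)\mid\mathcal G_j]\Big].
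$$
The second term factorizes in the same way. By (10), for every subspace $V\subset\overline V_j$,
$$
\operatorname{tr}_V\Gamma_j=\big\langle\Pi_{j,V}(u+U_j^-),\Pi_{j,V}(u+U_j^+)\big\rangle+\|\Pi_{j,V}\widehat f\|^2.\tag{15}
$$

The right side is at most $\mathfrak C$. Hence the $(D+1)$-th largest eigenvalue of the symmetric part of $\Gamma_j$, if it exists, is at most $\mathfrak C/D\le\eta$. By Weyl's inequality, the discarded eigenvalues of the estimate are at most $2\eta$. Thus $\Gamma_j(\phi,\phi)\le3\eta\|\phi\|^2$ on $\overline V_j\ominus V_j$.

Now take $V\subset\overline V_j\ominus V_j$, and apply to (15) the inequality
$$
\langle a+b,a+c\rangle\ge\tfrac12\|a\|^2-\tfrac32\big(\|b\|^2+\|c\|^2\big).
$$
Since $f=u+\widehat f$ and $\Pi_{j,V}\le P_j$, we obtain
$$
\|\Pi_{j,V}f\|^2\le2\|\Pi_{j,V}u\|^2+2\|\Pi_{j,V}\widehat f\|^2\le12\eta\dim V+6\sum_\pm\|P_jU_j^\pm\|^2.\tag{16}
$$

**Step 2. Loss from the discarded features.** By (2) and Lemma A.3, $\varphi(x_0)$ is within $\tau^4$ of a sum
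$$
\sum_{i\le m_*}\alpha_i(x_{s_j})\,\beta_i(z_1,\dots,z_j).
$$
Let $V$ be the span of the projections of the $\beta_i$ onto $\overline V_j\ominus V_j$. Then $\dim V\le m_*$, and $P_j-\Pi_{j,V}$ annihilates this sum. Consequently,
$$
\|(P_j-\Pi_{j,V})f\|\le\tau^4+\|P_j(f-\varphi)\| .
$$
Square this bound, add (16), and sum over $j$. We have $\eta m_*=\tau^8$ and $n\tau^8\le2\tau^2$, so Lemma A.4 gives
$$
\sum_j\|P_jf\|^2\le2\|f-\varphi\|_\gamma^2+\mathfrak C\tau\lambda^{-1/3}.\tag{17}
$$

**Step 3. Loss from keeping only affine functions of each $z_j$.** Let $p$ be the Hermite truncation of $f$ at degree $k=\lceil\tau^{-2}\rceil$. By (2), $p(x_0)$ is a function of the independent variables $(z_i)_{i<j}$, $z_j$ and $x_{s_j}$. On such functions,
$$
\Pi_{j-1}-\overline\Pi_j=\Pi_{j-1}(\mathrm{Id}-\mathcal A_j),
$$
where $\mathcal A_j$ projects onto the functions that are affine in $z_j$. The squared coefficient of $z_j$ in (2) is at most $2\delta$. A Hermite expansion in $z_j$ gives
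$$
\|(\mathrm{Id}-\mathcal A_j)p\|^2\le\tfrac12(2\delta)^2\|\nabla^2p\|_\gamma^2\le2\delta^2k^2\Lambda^2 .
$$
Since $n\delta\le1$ and $\delta\le\tau^6$, the sum over $j$ is at most $\mathfrak C\tau^2$.

The projectors $\Pi_{j-1}-\overline\Pi_j$ are mutually orthogonal, and $\|f-p\|_\gamma^2\le\Lambda^2\tau^2$ by (7). Hence $\sum_j\|(\Pi_{j-1}-\overline\Pi_j)f\|^2\le\mathfrak C\tau^2$. Together with (11) and (17), this yields
$$
\|(\mathrm{Id}-\Pi_n)f\|^2\le2\|f-\varphi\|_\gamma^2+\mathfrak C\tau\lambda^{-1/3}.\tag{18}
$$

**Step 4. Regression.** The function $\Psi=\sum c_{\phi\psi}\phi(z)\psi(z')$ is obtained from $f(\xi)$ by three commuting orthogonal projections: onto $V_n$ in $z$, onto $V_n$ in $z'$, and onto the constants in $y''$. Its squared error is at most the sum of the three separate squared errors.

Since $y_n(z')+y''$ has the law of $e^{-h}x_h$, each of the first two equals the left side of (18). By the Gaussian Poincaré inequality, the third is at most $\Lambda^2(2e^{-2h}-1)\le\mathfrak Cn\Delta$. The error in the coefficients is orthogonal to $f(\xi)-\Psi$. Therefore
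$$
\|\widehat\Psi-f(\xi)\|^2\le4\|f-\varphi\|_\gamma^2+\mathfrak C\tau\lambda^{-1/3}.
$$

By Jensen's inequality, the same bound holds for $\|\bar f-f\|_\gamma^2$, where $\bar f(x)=\mathbb E_\zeta\widehat\Psi(Tx+\zeta)$. The average over the $\zeta_i$ has expected squared $L^2(\gamma)$ distance to $\bar f$ at most $\|\widehat\Psi\|^2/J\le\mathfrak C\varepsilon\tau^4$. It is thus within $\tau$ of $\bar f$, except with probability at most $\mathfrak C\varepsilon\tau^2\le\varepsilon\tau$.

Clipping does not increase the error, so
$$
\|\widehat f_{\rm new}-f\|_\gamma^2\le\tfrac54\|\bar f-f\|_\gamma^2+5\tau^2\le5\|f-\varphi\|_\gamma^2+\mathfrak C\tau\lambda^{-1/3}.
$$
Choose $\tau_0$ so that $\mathfrak C\lambda^{-1/3}\le1/4$, and take the infimum over $\varphi$. ∎

### A.5 Proof of Theorem 2.3

**Cost.** The initialization estimates at most $(d+1)^{\mathfrak C}$ coefficients, each to accuracy $\mathfrak c(d+1)^{-\mathfrak C}$, by Lemma A.2(a).

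There are $O(\log(2/\varepsilon))$ refinement rounds. In each of them, $n$, $D$, $J$ and $1/\eta$ are at most $C(R/\varepsilon)^{O(r)}$. The matrices have size at most $D(d+1)$, so entrywise accuracy $\eta/(D(d+1))$ suffices, and Lemma A.2(b) provides it.

Lemma A.2(a) gives the $c_{\phi\psi}$ on taking $\xi=X_0$. Applied to the coordinates of $\widehat f/\Lambda$, it also gives $\langle f,\widehat f\rangle_\gamma$. The norm $\|\widehat f\|_\gamma^2$ is obtained by simulation.

Choose $\alpha$ so that the failure probabilities of all these estimates sum to at most $\varepsilon/2$. The exceptional events of Proposition A.5 add at most $2\tau_0\varepsilon\le\varepsilon/2$.

Each path requires at most $M+1$ evaluations of $\widehat f$. By (4), one evaluation has polynomial cost and does not call earlier estimators. The number of paths, the required size of $M$ (including the condition $n\Delta\le\tau^2$), and the operation count divided by $M$ are therefore all at most $Cd^C(R/\varepsilon)^{\kappa(r)}$.

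**Accuracy.** Work on the event that nothing fails, and put $A=\inf_{\varphi\in\mathcal F(r,R)}\|f-\varphi\|_\gamma^2$. By (7), the initial estimator has squared error at most $\tau_0$.

As long as $\tau\ge20A$, Proposition A.5 turns squared error at most $\tau$ into squared error at most $\tau/2$. Some estimator in the list thus has squared error at most $\max(20A,\varepsilon^2/2)$. The selection adds at most $\varepsilon^2/2$, which proves (5).

On the failure event, $\|\widehat f-f\|_\gamma\le2\Lambda$. Taking expectations in Theorem 2.2 and using $\sqrt\Delta\le\varepsilon$ proves (6). ∎

## Appendix B. Comparison with Independent Increments

*Proof of Theorem 2.5.* In this appendix, $n$ and $\omega$ are as in Assumption 2.4, and $n\to\infty$. Suppose that the classifier exists, and take $d=\lceil n^{3/\nu}\rceil$.

**Step 1. The two classes.** Place $\mathbf s$ in the coordinates $3,\dots,n+2$. Put $\varrho=\omega^{-4}$ and
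$$
f_\pm(x)=\pm\varrho\sin(\omega\,\mathbf s\cdot x)\,H(x),\qquad H(x)=e^{-x_1^2-x_2^2}(-x_2,x_1,0,\dots,0).
$$
The field $H$ is a Schwartz function of two variables. Hence $f_\pm$ lies in Barron's class with norm $O(\varrho\omega)$. For large $n$, it belongs to $\mathcal F(1,1)$ and satisfies Assumption 2.1 with $\Lambda=1$.

We have $\operatorname{div}f_\pm=0$ and $x\cdot f_\pm(x)=0$, so $\gamma$ is invariant in both classes. Every training pair therefore has the law of $(X_0,X_\Delta)$.

For $T\le1$, put $A_T=2^{-1/2}\int_0^Tf_+(X_t)\cdot\mathrm dW_t$. The BDG inequality gives
$$
\|Z^{f_\pm}_{[0,T]}-1\mp A_T\|_4\le\mathfrak C\varrho^2T.\tag{19}
$$
Since $\|A_1\|_2\ge\mathfrak c\varrho$ and $\|A_1\|_4\le\mathfrak C\varrho$, Hölder's inequality gives $\|A_1\|_1\ge\mathfrak c\varrho$. The Bayes accuracy is thus
$$
\tfrac12+\tfrac14\big\|Z^{f_+}_{[0,1]}-Z^{f_-}_{[0,1]}\big\|_1\ge\tfrac12+\mathfrak c\varrho .
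$$

**Step 2. A simulator that does not know $\mathbf s$.** Given a sample $(y,\vartheta)$, a sign, a horizon $T$ and an integer $J$, generate a path as follows.

1. Choose $s$ uniformly among the times $iT/J$, $0\le i<J$.
2. Let $X_s$ consist of $y$ in the coordinates $3,\dots,n+2$ and fresh standard normal variables elsewhere.
3. Generate the path before $s$ by running the stationary OU process backwards.
4. Run it forwards with the additional constant drift $v=\pm J\varrho\sqrt e\,\sin\vartheta\,H(X_s)$ on $[s,s+T/J]$, and with no additional drift afterwards.

The values at the observation times can be sampled exactly.

For the first source in Assumption 2.4, $\mathbb E[v\mid X_s,s]=Jf_\pm(X_s)$. The density $\widetilde Z$ of the simulated path with respect to $\mathbb P_0$ is the average, over $s$ and over $\vartheta$ given $X_s$, of
$$
\exp\Big(\frac{v\cdot(W_{s+T/J}-W_s)}{\sqrt2}-\frac{|v|^2T}{4J}\Big).
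$$
If $\varrho^2JT\le1$, this exponential equals $1+v\cdot(W_{s+T/J}-W_s)/\sqrt2$ up to an $L^4$ error $\mathfrak C\varrho^2JT$.

After averaging, the linear term is the Riemann sum of $\pm A_T$ with mesh $T/J$. The function $f_\pm$ depends on three coordinates in an orthonormal basis and is $O(\varrho\omega)$-Lipschitz. The BDG inequality and (19) therefore give
$$
\|\widetilde Z-Z^{f_\pm}_{[0,T]}\|_4\le\mathfrak CT\big(\varrho^2J+\varrho\omega J^{-1/2}\big).\tag{20}
$$

For the second source, $\sin\vartheta$ is symmetric and independent of $y$. The law of the simulated path then does not depend on the sign.

**Step 3. The distinguisher.** Generate each training pair from a fresh sample, with $T=\Delta$ and $J=1$. For the first source, write $Z=Z^{f_\pm}_{[0,\Delta]}$. By (20), the squared Hellinger distance between a simulated pair and a true one is at most
$$
\mathbb E_0\big[(\widetilde Z-Z)^2/Z\big]\le\mathfrak C\Delta^2\varrho^2\omega^2 .
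$$
There are $2NM=2\Delta^{-2}$ independent pairs, and $\varrho\omega\to0$. The simulated training set is thus within $o(1)$ of the true one in total variation.

Train the classifier on this set. Since $d^{-\nu}\le n^{-3}=o(\varrho)$, Markov's inequality shows that its accuracy is at least $\frac12+\mathfrak c\varrho$ with probability tending to one.

Next generate test paths with uniform random signs, $T=1$ and $J=\lceil\omega^3\rceil$. By (20), the law of each is within $o(\varrho)$ of the true law in total variation. For the first source, the accuracy on simulated paths is therefore still at least $\frac12+\mathfrak c\varrho$. For the second source, it is exactly $\frac12$.

By Chebyshev's inequality, $\lceil\varrho^{-3}\rceil$ test paths distinguish the two cases with probability tending to one. The whole procedure runs in time polynomial in $n$, which contradicts Assumption 2.4. ∎
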